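\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\bc}{\mathbf{c}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{A short proof for the asymptotically optimal codebooks\\ derived from generalised bent functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Yan, Wu and Zhao obtained two families of codebooks over $\Zz_Q$ that asymptotically meet the Welch bound. Their proofs evaluate the correlations case by case, once for each family. We replace both evaluations by one implication, proved in a few lines without case distinctions: two codewords with too large a correlation have the same parameters. The proof uses only a geometric sum and the cancellation of a unit. We also correct the stated maximum correlation of the second family.

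{\bf Keywords}: codebook, Welch bound, asymptotic optimality, generalised bent function.
\end{abstract}

\section{Introduction}

A set $\cc$ of $N$ unit vectors in $\mathbb{C}^K$ is called an $(N,K)$ codebook. Its maximum correlation is
$$
I_{\max}(\cc)=\max\left\{|\bc\,\mathbf{d}^H| : \bc,\mathbf{d}\in\cc,\ \bc\neq\mathbf{d}\right\},
$$
where $H$ stands for conjugate transposition. This number measures the worst interference between two users of a multiple access system. Welch \cite{Welch} bounded it from below in terms of $N$ and $K$, and a family of codebooks is asymptotically optimal if the ratio of $I_{\max}$ to his bound tends to $1$.

In \cite{Tian}, Tian et al.\ obtained such families with parameters $(q^3+q^2,q^2)$ and $(q^3+q^2-q,q^2-q)$ for prime powers $q$. In \cite{WYWZ}, Wang, Yan, Wu and Zhao treated an arbitrary modulus $Q$ with least prime factor $p$. Starting from the generalised bent functions of Kumar, Scholtz and Welch \cite{Kumar}, they built a $((p+1)Q^2,Q^2)$ codebook with $I_{\max}=1/Q$, and a shortened version with parameters $((p+1)Q^2-Q,Q(Q-1))$. Both are asymptotically optimal as $p\to\infty$.

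Several related arguments are known. In \cite{WB}, Wocjan and Beth built mutually unbiased bases by placing rows of a Hadamard matrix on the lines of a net. After a change of basis, their proof applies to the first family (see Section 5). In \cite{JMF}, Jasper, Mixon and Fickus studied vectors of the same shape as those of the second family, but indexed by a resolvable Steiner system. Their proof already uses the row-by-row expansion of an inner product and the deletion of one coordinate of a Fourier matrix. Recently, Kantor \cite{Kantor} and Heng et al.\ \cite{Heng} gave short proofs for families of functions whose differences have balanced derivatives. For composite $Q$, the functions used in \cite{WYWZ} do not have this property.

The aim of this note is a simpler proof of the theorems of \cite{WYWZ}, for the same codebooks and with the same arbitrary permutations. The proofs above sort the pairs of codewords into types and evaluate the correlation for each type. We argue in the opposite direction, and recover the three parameters of a codeword one after another from the assumption that a correlation is large. No congruence has to be solved, no net or change of basis is needed, and the shortened family needs no upper bound of its own. The ingredients are classical, and our first step, identity \eqref{eq:sum}, is the same summation as in \cite{WYWZ} and \cite[Eq.~(10)]{JMF}. The saving lies in what follows that step. Table \ref{tab1} compares the arguments.

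\begin{table}[!htbp]
\caption{\small Proofs of the upper bound on $I_{\max}$, with pairs involving a standard basis vector set aside}
\label{tab1}
\centering
\small
\begin{tabular}{|l|l|l|p{5.4cm}|}
\hline
Reference & Families & Cases & Needed besides orthogonality \\ \hline
\cite{WYWZ} & both, separately & two, then four & solving a linear congruence; comparing its root with the deleted index \\ \hline
\cite{WB} & first & three & a unitary change of basis; checking the axioms of a net \\ \hline
Lemma \ref{key} & both at once & no splitting & cancelling a unit \\ \hline
\end{tabular}
\end{table}

Section 2 fixes the notation. Section 3 contains the key lemma and treats the first family, and Section 4 deduces the results for the second. Section 5 closes with some remarks.

\section{Preliminaries}

Throughout, $Q>1$ is an integer, $p$ is its least prime factor, and $\xi$ is a primitive complex $Q$-th root of unity. By the choice of $p$, every integer $\alpha$ with $0<|\alpha|<p$ is a unit modulo $Q$. For $m\in\Zz_Q$, summing a geometric progression gives
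\begin{equation}\label{eq:orth}
\sum_{x\in\Zz_Q}\xi^{mx}=
\begin{cases}
Q, & m=0,\\
0, & m\neq 0.
\end{cases}
\end{equation}
We write $\mathcal{E}_K$ for the standard basis of $\mathbb{C}^K$. The following bound serves only as the benchmark for optimality.

\begin{lem}[\cite{Welch}]
Every $(N,K)$ codebook $\cc$ with $N>K$ satisfies
$$
I_{\max}(\cc)\geq I_W=\sqrt{\frac{N-K}{(N-1)K}}.
$$
\end{lem}

\section{The first family of asymptotically optimal codebooks}

We define the codewords of both families of \cite{WYWZ} together. Fix permutations $\pi$ and $\sigma$ of $\Zz_Q$. Let $S$ be $\Zz_Q$ with at most one element removed, and put $n=|S|$. For $t=(a,b,u)$ in $T=\{0,1,\dots,p-1\}\times\Zz_Q\times\Zz_Q$, define the unit vector
$$
\bc_t=\frac{1}{\sqrt{nQ}}\left(\xi^{\,j(a\pi(i)+b)+u\sigma(i)}\right)_{i\in S,\ j\in\Zz_Q},
$$
and let
$$
\cc_S=\{\bc_t : t\in T\}\cup\mathcal{E}_{nQ}.
$$

\begin{lem}\label{key}
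If $|\bc_t\bc_{t'}^H|>1/n$, then $t=t'$.
\end{lem}

\begin{proof}
Write $t-t'=(\alpha,\beta,\gamma)$, where $\alpha$ is an integer with $|\alpha|<p$. Summing over $j$ by \eqref{eq:orth} gives
\begin{equation}\label{eq:sum}
n\,\bc_t\bc_{t'}^H=\sum_{\substack{i\in S\\ \alpha\pi(i)+\beta=0}}\xi^{\gamma\sigma(i)}.
\end{equation}
This sum has modulus greater than $1$, so it has at least two terms, say those indexed by $i\neq k$. Then $\alpha(\pi(i)-\pi(k))=0$ in $\Zz_Q$, so $\alpha$ is not a unit. Hence $\alpha=0$, and therefore $\beta=0$. The sum thus runs over all of $S$, and differs from $\sum_{x\in\Zz_Q}\xi^{\gamma x}$ by at most one term of modulus $1$. The latter sum is therefore nonzero, and \eqref{eq:orth} gives $\gamma=0$.
\end{proof}

The main theorem of \cite{WYWZ} follows at once.

\begin{thm}[{\cite[Theorem 3.1]{WYWZ}}]\label{thm1}
Let $Q>1$ and $S=\Zz_Q$. Then $\cc_S$ is a $((p+1)Q^2,Q^2)$ codebook with $I_{\max}(\cc_S)=1/Q$.
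\end{thm}

\begin{proof}
By Lemma \ref{key}, the $pQ^2$ unit vectors $\bc_t$ have pairwise correlations at most $1/Q<1$, so in particular they are distinct. The $Q^2$ standard basis vectors are mutually orthogonal, and each has correlation exactly $1/Q$ with every $\bc_t$.
\end{proof}

\begin{thm}[{\cite[Theorem 3.2]{WYWZ}}]\label{thm2}
For the codebooks of Theorem \ref{thm1}, $I_{\max}/I_W\to1$ as $p\to\infty$.
\end{thm}

\begin{proof}
Whenever $K=nQ$, $N=pQ^2+nQ$ and $I_{\max}=1/n$, we have
\begin{equation}\label{eq:ratio}
1\leq\left(\frac{I_{\max}}{I_W}\right)^2=\frac{N-1}{npQ}<\frac{Q}{n}+\frac1p.
\end{equation}
Here $n=Q$, so the right-hand side is $1+1/p$.
\end{proof}

For example, $Q=221$ gives a $(683774,48841)$ codebook with $I_W/I_{\max}\approx0.964$.

\section{The second family of asymptotically optimal codebooks}

Lemma \ref{key} already bounds the correlations in the shortened codebook, so it remains to exhibit one pair attaining the bound.

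\begin{thm}[{\cite[Theorem 4.1]{WYWZ}, corrected}]\label{thm3}
Let $Q>2$, $\ell\in\Zz_Q$ and $S=\Zz_Q\setminus\{\ell\}$. Then $\cc_S$ is a $((p+1)Q^2-Q,Q(Q-1))$ codebook with $I_{\max}(\cc_S)=1/(Q-1)$.
\end{thm}

\begin{proof}
A pair involving a standard basis vector has correlation $0$ or $1/\sqrt{Q(Q-1)}$. Together with Lemma \ref{key}, this shows that the $pQ^2+Q(Q-1)$ listed vectors have pairwise correlations at most $1/(Q-1)<1$, and hence are distinct. The bound is attained, since by \eqref{eq:orth}
$$
\bc_{(0,0,1)}\bc_{(0,0,0)}^H=\frac{1}{Q-1}\sum_{i\neq\ell}\xi^{\sigma(i)}=-\frac{\xi^{\sigma(\ell)}}{Q-1}.
$$
\end{proof}

The statement printed in \cite{WYWZ} differs from this in two ways. First, it gives the value $1/\sqrt{Q(Q-1)}$. The pair above rules this value out, and the proof in \cite{WYWZ} itself arrives at $1/(Q-1)$. Second, it allows $Q=2$. There the count of codewords fails, because the eight triples $t$ yield only vectors of the form $(\pm1,\pm1)/\sqrt2$.

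\begin{thm}[{\cite[Theorem 4.2]{WYWZ}}]\label{thm4}
For the codebooks of Theorem \ref{thm3}, $I_{\max}/I_W\to1$ as $p\to\infty$.
\end{thm}

\begin{proof}
Take $n=Q-1$ in \eqref{eq:ratio}. Since $Q\geq p$, the right-hand side is at most $1+1/(p-1)+1/p$.
\end{proof}

Table \ref{tab2} recomputes the first three examples of \cite[Table 3]{WYWZ} with the correct value of $I_{\max}$.

\begin{table}[!htbp]
\caption{\small Examples for Theorem \ref{thm3}}
\label{tab2}
\centering
\begin{tabular}{|l|l|l|l|l|l|}
\hline
$p$ & $Q$ & $N$ & $K$ & $I_{\max}$ & $I_W/I_{\max}$ \\ \hline
7 & 77 & 47355 & 5852 & $1/76$ & 0.930 \\ \hline
19 & 437 & 3818943 & 190532 & $1/436$ & 0.974 \\ \hline
29 & 1073 & 34538797 & 1150256 & $1/1072$ & 0.983 \\ \hline
\end{tabular}
\end{table}

\section{Concluding remarks}

The four theorems of \cite{WYWZ}, one of them corrected, all follow from Lemma \ref{key}. The earlier proofs show that two affine maps with different slopes agree at exactly one point, and evaluate the correlation at that point. Lemma \ref{key} uses only that two of the maps $i\mapsto a\pi(i)+b$ which agree twice have the same coefficients. This weaker property survives the deletion of an index, which is why one argument serves both families.

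We end with the link to \cite{WB}, which is not used in the proofs. For $S=\Zz_Q$, the unitary Fourier transform in the variable $j$ sends $\bc_{(a,b,u)}$ to the vector with entries $Q^{-1/2}\xi^{u\sigma(i)}$ on the line $\{(i,a\pi(i)+b): i\in\Zz_Q\}$ and zeros elsewhere. It sends each standard basis vector to a normalised character supported on a line $\{i\}\times\Zz_Q$. These lines form a net with $p+1$ parallel classes. The first family is thus unitarily equivalent to a union of $p+1$ mutually unbiased bases of the type introduced by Wocjan and Beth.

\end{document}
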